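# A short proof of pathway selection consistency in integrative analysis, with a correction for omitted genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Wang (2017) stated that a hierarchically penalized logistic likelihood has a local minimizer that selects exactly the important pathways and estimates their leading genes at a nearly parametric rate. We give a short proof of a corrected form of this theorem. The criterion is written on a cube as a quadratic plus a Lipschitz remainder, extended to the whole space, and minimized. No fixed point theorem, subgradient or second-order optimality condition is used. A correction is unavoidable, because both conclusions can fail under the printed hypotheses. We evaluate the information matrix at the retained genes and require the bias from the omitted genes to be small. Neither change has any effect when each important pathway has one active gene. Given the other assumptions, the bias condition is necessary for a solution of the kind originally constructed. The same argument gives gene selection consistency under the original design conditions, with a corrected range for the tuning parameter.

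*Keywords:* Integrative analysis; Local minimizer; Omitted variable bias; Pathway selection

## 1. Introduction

Genomic studies measure many genes on few subjects, and a weak association is easier to detect when several studies are pooled. Grouping genes into pathways helps further, since a pathway can be recognized without finding all of its active members. Li, Yu and Wang [4] combined these two ideas in a penalized logistic regression that extends the hierarchical lasso of [8]. Their main result, Theorem 1 of [4], asserts pathway selection consistency under conditions on the strongest gene of each important pathway, with no irrepresentable condition.

The proof in [4] follows Fan and Lv [1]. It lists first- and second-order conditions for a local minimum, solves the first-order equations by Miranda's existence theorem, and uses a curvature assumption for the second-order condition. We know of no other proof, although there are several techniques for related problems. The Euclidean localization in [8] gives a rate that carries the square root of the dimension. The primal-dual witness method of [5] gives sup-norm bounds through restricted strong convexity and generalized gradients, for separable penalties with finite slope at zero. The sup-norm expansions of [7] cover smooth separable perturbations under diagonal dominance of the information matrix.

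Here we obtain the solution by a single minimization (Lemma 1). Since it is a minimizer by construction, Miranda's theorem, the sufficient conditions for optimality and the curvature assumption all become unnecessary. We keep the Hoeffding and Taylor estimates of [1,4]. Two other ingredients are also known. Extending a Lipschitz function without increasing its constant is classical [6], and the use of an infinite slope at zero to hold inactive groups at zero appears in [3,4]. Our contribution is to use the extension to obtain existence, local minimality and the sup-norm bound in one step.

We do not prove Theorem 1 of [4] exactly as printed, because that statement is false (Proposition 2). Its proof twice identifies the true linear predictor with the part due to the retained genes. Whenever those two identifications are valid, our Theorem 1 contains the full statement of [4], with fewer assumptions and a smaller failure probability. It also allows omitted genes that cause a small bias, and Proposition 1 shows that the permitted order of bias is sharp for solutions supported on the retained genes.

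Section 2 describes the criterion and states the minimization lemma. Section 3 treats pathway selection and then gene selection, and Section 4 discusses the scope of the results. The Appendix contains the proofs. The proof of Theorem 1 uses only Lemma 1, Hoeffding's inequality and Taylor's theorem.

## 2. A hierarchical penalty for pathway selection

The setting is that of Section 4 of [4]. There are $M$ studies of $n$ subjects each, with $M$ fixed, and $d$ genes divided into $K$ disjoint pathways. The coefficient $\beta_{kjm}$ belongs to gene $j$ of pathway $k$ in study $m$, and $\beta_{kj\cdot}=(\beta_{kj1},\dots,\beta_{kjM})^\top$. The design $X\in\mathbb R^{Mn\times Md}$ is deterministic and block diagonal, with one block per study. Each column $X_i$, $i=(k,j,m)$, has Euclidean norm $n^{1/2}$. A set used as a subscript selects coordinates or columns. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\circ$ is the entrywise product.

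Put $f(t)=\log(1+e^t)$. Let $\mu(\theta)$ and $\mu''(\theta)$ have entries $f'(\theta_l)$ and $f'''(\theta_l)$, and let $\Sigma(\theta)=\operatorname{diag}\{f''(\theta_l)\}$. The response $Y$ has independent binary entries and mean $\mu(X\beta^*)$. The criterion, display (6) of [4], is $Q=L+\lambda_n\rho$, where $\lambda_n>0$ and

$$
L(\beta)=\frac1n\sum_{l=1}^{Mn}\big\{f((X\beta)_l)-Y_l(X\beta)_l\big\},\qquad
\rho(\beta)=\sum_{k=1}^K\Big(\sum_j\|\beta_{kj\cdot}\|_1^{1/2}\Big)^{1/3}.
$$

As in the arguments of [1,4], a *solution* means a local minimizer of $Q$. A gene is *active* if $\beta^*_{kj\cdot}\ne0$. The set $\mathcal P$ of important pathways consists of those with an active gene, and $\hat{\mathcal P}$ is defined in the same way from $\hat\beta$.

When $t_{kj}=\|\beta_{kj\cdot}\|_1$ is positive, the derivative of $\rho$ with respect to $t_{kj}$ is

$$
w_{kj}(\beta)=\frac16\Big(\sum_{j'}t_{kj'}^{1/2}\Big)^{-2/3}t_{kj}^{-1/2}\le t_{kj}^{-5/6}.\tag{1}
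$$

Thus the penalty is Lipschitz in any gene that stays away from zero, even if some coordinates of that gene change sign. This is all the regularity that the following lemma needs.

**Lemma 1.** *Let $H$ be a symmetric positive definite $p\times p$ matrix and let $a\in\mathbb R^p$. On the cube $[-r,r]^p$, suppose that*

$$
F(v)=\tfrac12(v-a)^\top H(v-a)+R(v),\qquad |R(v)-R(v')|\le\varepsilon\|v-v'\|_1 .
$$

(i) *Every interior local minimizer $v$ of $F$ satisfies $\|H(v-a)\|_\infty\le\varepsilon$.*

(ii) *If $\|a\|_\infty+\varepsilon\|H^{-1}\|_\infty<r$, then $F$ attains its minimum over the cube at an interior point.*

## 3. Theoretical properties

All quantities except $M$ and the exponents may depend on $n$. No bound on $d$ or $K$ is imposed. Conditions taken from [4] keep their original labels.

### 3.1. Pathway selection consistency

Retain at least one active gene from each important pathway and no other genes. Let $J$ be the set of coordinates of the retained genes in all $M$ studies. The choice in [4] is the gene with the largest $\|\beta^*_{kj\cdot}\|_1$ in each important pathway, which we call its *leading gene*.

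Let $K^*=|J|$, and let $2B$ be the smallest value of $\|\beta^*_{kj\cdot}\|_1$ among retained genes. Suppose that $B\asymp n^{-\alpha_B}$ and $K^*\asymp n^{\alpha_{K^*}}$. (The latter exponent has a misprinted minus sign in [4].) Define $\mathcal N=\{\delta:\|\delta-\beta_J^*\|_\infty\le B\}$ and

$$
H=\frac1nX_J^\top\Sigma(X_J\beta_J^*)X_J,\qquad
a=\frac1nH^{-1}X_J^\top\{\mu(X\beta^*)-\mu(X_J\beta_J^*)\}.
$$

The deterministic vector $a$ is the first-order bias caused by the omitted genes.

**Theorem 1.** *Suppose that*

(C2) $0<\alpha_B<1/2$;

(C3) $0<\alpha_{K^*}<1/2$;

(C4′) *$H$ is invertible and* $\|H^{-1}\|_\infty=O(1)$;

(C5) $\max_{\delta\in\mathcal N}\max_i\lambda_{\max}\big(X_J^\top\operatorname{diag}\{|X_i|\circ|\mu''(X_J\delta)|\}X_J\big)=O(n)$.

*Fix $\gamma$ with $\max(\alpha_B,\alpha_{K^*})<\gamma<1/2$, let $\lambda_n=o(B^{5/6}n^{-\gamma})$, and suppose that*

(C0) $\|a\|_\infty=O(n^{-\gamma})$.

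*Then there is a constant $c$ such that, for all large $n$, with probability at least $1-2K^*/n^2$, the criterion $Q$ has a local minimizer $\hat\beta$ with $\hat\beta_{J^c}=0$ and*

(a) $\hat{\mathcal P}=\mathcal P$;

(b) $\|\hat\beta_J-\beta_J^*\|_\infty\le cn^{-\gamma}$.

**Remark 1.** Theorem 1 of [4] claims (a) and (b) for the leading genes, with $\gamma$ arbitrarily close to $1/2$ and probability greater than $1-2K^*/n$. Its hypotheses are (C2), (C3), (C5),

(C4) $\|\{X_J^\top\Sigma(X\beta^*)X_J\}^{-1}\|_\infty=O(n^{-1})$,

and the tuning conditions

$$
\lambda_n=o(B^{5/6}n^{-1/2}),\qquad \lambda_n\kappa_n=o(\tau_n).\tag{2}
$$

Here $\kappa_n=\max_{\delta\in\mathcal N}(5/36)\|\delta\|_1^{-11/6}$ and $\tau_n=\min_{\delta\in\mathcal N}\lambda_{\min}\{n^{-1}X_J^\top\Sigma(X_J\delta)X_J\}$. The proof there also uses two unstated identities:

$$
X_J^\top\mu(X_J\beta_J^*)=X_J^\top\mu(X\beta^*),\qquad
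X_J^\top\Sigma(X_J\beta_J^*)X_J=X_J^\top\Sigma(X\beta^*)X_J.\tag{3}
$$

The first is needed for a zero of (A.13) in [4] to solve (A.7) there. The second is used in the Taylor expansion that follows. Both hold when $\beta^*_{J^c}=0$.

Under (3), $a=0$ and (C4′) is (C4). Theorem 1 then gives the entire claim of [4], for the full range of exponents and without the second condition in (2). It also covers retained genes whose effect is zero in some studies. For such genes, the map to which [4] applies Miranda's theorem is discontinuous, because it contains $\operatorname{sign}(\beta_{kjm})$.

**Remark 2.** If pathways have several active genes, one may retain all of them. Then (3) and (C0) hold automatically, and the other conditions refer to the larger set $J$.

The next result shows that (C0) cannot be weakened for solutions supported on $J$. It also shows that strict minimality survives the removal of the curvature assumption.

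**Proposition 1.** *Assume all hypotheses of Theorem 1 except* (C0).

(i) *Suppose that, for some constant $c$ and all large $n$, a local minimizer with $\hat\beta_{J^c}=0$ and* (b) *exists with probability at least $1/2$. Then* (C0) *holds.*

(ii) *Under* (C0), *the local minimizer constructed in Theorem 1 is strict for all large $n$.*

Allowing other supports does not rescue the printed statement. Take $M=1$, $n=2^{40\ell}$ with $\ell\to\infty$, and

$$
K=n^{1/40},\qquad B=n^{-1/20},\qquad\lambda_n=n^{-11/20}.
$$

Let $z_0,\dots,z_K$ be distinct nonconstant columns of the Sylvester–Hadamard matrix of order $n$. They are orthogonal and centered, with entries $\pm1$. For $1\le k\le K$, give pathway $k$ a leading gene with column $z_k$ and effect $2B$. Complete the model in either of two ways.

**Example 1.** Each pathway $k$ has two more genes, each with column $z_k$ and effect $-B$.

**Example 2.** Pathway 1 has one more gene, with column $x=(z_0+z_1)/\sqrt2$ and effect $t^*=n^{-2/5}$. This design is well conditioned: the eigenvalues of $X^\top X/n$ lie in $[1-2^{-1/2},1+2^{-1/2}]$.

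**Proposition 2.** *With $J$ given by the leading genes, both examples satisfy* (C2), (C3), (C4), (C4′), (C5) *and* (2). *Fix $c>0$ and $17/40<\gamma<1/2$. With probability tending to one, no local minimizer in Example 1 satisfies* (a), *and no local minimizer in either example satisfies* (b).

### 3.2. Gene selection consistency

Let $I$ be the support of $\beta^*$, let $II$ contain the zero coordinates of active genes, and let $III$ contain the coordinates of inactive genes. Suppose that $s=|I|\asymp n^{\alpha_s}$ and $b=\frac12\min_{i\in I}|\beta_i^*|\asymp n^{-\alpha_b}$. Let $h_n$ and $u_n$ be the minimum and maximum of $1/\{6w_{kj}(\beta^*)\}$ over active genes. These are the quantities of the same names in [4].

**Theorem 2.** *Suppose that*

(C6) $0<\alpha_b<1/2$;

(C7′) $0<\alpha_s<1/2$;

(C8) $\|\{X_I^\top\Sigma(X\beta^*)X_I\}^{-1}\|_\infty=O(n^{-1})$;

(C9) $\|X_{II}^\top\Sigma(X\beta^*)X_I\{X_I^\top\Sigma(X\beta^*)X_I\}^{-1}\|_\infty<h_n/(10u_n)$;

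(C10) *condition* (C5) *holds with $(I,b)$ in place of $(J,B)$.*

*Fix $\gamma$ with $\max(\alpha_b,\alpha_s)<\gamma<1/2$ and let $\lambda_n=o(h_nn^{-\gamma})$. If $II\neq\emptyset$, suppose also that*

$$
u_n\{(n^{-1}\log n)^{1/2}+sn^{-2\gamma}\}=o(\lambda_n).\tag{4}
$$

*Then, for all large $n$, with probability at least $1-2Ms/n^2$, the criterion $Q$ has a local minimizer with*

(c) $\hat\beta_{II\cup III}=0$;

(d) $\|\hat\beta_I-\beta_I^*\|_\infty\le cn^{-\gamma}$ *for a constant $c$.*

When $II=\emptyset$, this contains Theorem 2 of [4]. When $II\neq\emptyset$, condition (4) is incompatible with the requirement $\lambda_n=o(h_nn^{-1/2})$ printed there. That requirement leaves the penalty too weak to remove the coordinates in $II$. A similar limitation of the hierarchical lasso is noted in [8].

**Proposition 3.** *Assume* (C6) *and $\lambda_n=o(h_nn^{-1/2})$. Suppose that one study has all effects equal to zero and all entries of its design block equal to $\pm1$. For any $c>0$ and $\gamma>\alpha_b$, the probability that some local minimizer satisfies* (c) *and* (d) *tends to zero.*

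Appending such a study to a model preserves the hypotheses of Theorem 2 of [4], because the new columns are supported on rows where $X_I$ vanishes.

## 4. Discussion

Noise, Taylor remainder and penalty enter the existence argument only through one Lipschitz constant. This is why sign changes within a gene and the concavity of the penalty need no separate treatment. Lemma 1 does not involve the logistic model, so it can be used for any criterion that has such a decomposition.

Like the arguments of [4], ours concern the existence of a good local minimizer. They do not show that it is a global minimizer or that an algorithm finds it. The qualitative message of [4] remains valid under the conditions of Theorem 1: pathways can be selected without an irrepresentable condition, and active genes may be omitted, provided that the bias they cause is small.

## Appendix. Proofs

**Proof of Lemma 1.** (i) Adding $t$ to $v_i$ increases $F$ by at most

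$$
t\{H(v-a)\}_i+\tfrac12t^2H_{ii}+\varepsilon|t|.
$$

At an interior local minimizer this is nonnegative for small $t$ of either sign. Hence $|\{H(v-a)\}_i|\le\varepsilon$.

(ii) Let $\pi$ clip each coordinate to $[-r,r]$, and extend $R$ to $\mathbb R^p$ as $R(\pi(v))$. The extension is bounded and obeys the same Lipschitz bound. The extended $F$ is therefore continuous and tends to infinity with $\|v\|_2$, so it has a global minimizer $\hat v$. The computation in (i) applies at $\hat v$ and gives $\|\hat v\|_\infty\le\|a\|_\infty+\varepsilon\|H^{-1}\|_\infty<r$. ∎

**Proof of Theorem 1.** Put $r=cn^{-\gamma}$, with $c$ chosen by (C0) so that $\|a\|_\infty\le r/2$. The assumptions on $\gamma$ and $\lambda_n$ give

$$
r=o(B),\qquad (n^{-1}\log n)^{1/2}+K^*r^2+\lambda_nB^{-5/6}=o(r).\tag{A.1}
$$

Let $\xi=n^{-1}X^\top\{Y-\mu(X\beta^*)\}$. Hoeffding's inequality [2] states that a sum of independent variables with ranges of lengths $c_l$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_lc_l^2)$. For each $\xi_i$ we have $\sum_lc_l^2=1/n$. Hence the event

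$$
E=\{\|\xi_J\|_\infty\le(n^{-1}\log n)^{1/2}\}
$$

has probability at least $1-2K^*/n^2$. We work on $E$, with $n$ large.

*Step 1: minimization over the retained genes.* For $\|v\|_\infty\le r$, define

$$
F(v)=Q(\beta_J^*+v,0),\qquad R(v)=F(v)-\tfrac12(v-a)^\top H(v-a).
$$

On this cube every retained gene has $t_{kj}\ge2B-Mr\ge B$. By (1), the penalty term of $R$ is Lipschitz for $\|\cdot\|_1$ with constant $\lambda_nB^{-5/6}$. The rest of $R$ is smooth, and by the definition of $a$ its gradient is

$$
\Big[\frac1nX_J^\top\{\mu(X_J\beta_J^*+X_Jv)-\mu(X_J\beta_J^*)\}-Hv\Big]-\xi_J .
$$

By Taylor's theorem and (C5), entry $i$ of the bracket equals, for some $\delta\in\mathcal N$,

$$
\frac1{2n}v^\top X_J^\top\operatorname{diag}\{X_i\circ\mu''(X_J\delta)\}X_Jv=O(\|v\|_2^2)=O(K^*r^2),\tag{A.2}
$$

uniformly in $i$ and $v$. By (A.1), $R$ thus has a deterministic Lipschitz constant $\varepsilon=o(r)$.

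The matrix $H$ is positive semidefinite and invertible, hence positive definite. By (C4′) and Lemma 1(ii), $F$ has a minimizer $\hat v$ with $\|\hat v\|_\infty<r$. The vector $\hat\beta=(\beta_J^*+\hat v,0)$ satisfies (b). Its nonzero genes are exactly the retained genes, so it satisfies (a).

*Step 2: the other genes stay at zero.* Fix $n$ and the data. Near $\hat\beta$, the loss $L$ is Lipschitz, and the cube root has slope bounded away from zero on any bounded interval. So there are $C_1,C_2>0$ such that, near $\hat\beta$,

$$
Q(\beta)-Q(\beta_J,0)\ge\sum_{(k,j)\text{ not retained}}\big(C_1t_{kj}^{1/2}-C_2t_{kj}\big).\tag{A.3}
$$

The right side is positive when $\beta_{J^c}$ is small and nonzero. Therefore $Q(\beta)\ge Q(\beta_J,0)\ge Q(\hat\beta)$ for all $\beta$ close enough to $\hat\beta$. ∎

**Proof of Proposition 1.** (i) The estimate $\varepsilon=o(r)$ in Step 1 does not use (C0), and it holds with $r=2cn^{-\gamma}$. For large $n$, some outcome in $E$ admits the assumed minimizer. Then $v=\hat\beta_J-\beta_J^*$ is an interior local minimizer of $F$. Lemma 1(i) gives $\|a\|_\infty\le\|v\|_\infty+\varepsilon\|H^{-1}\|_\infty=O(n^{-\gamma})$.

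(ii) By (A.3), it suffices to show that $F$ is strictly convex on the cube. Differentiate along a segment in the cube, traversed at unit Euclidean speed. By the mean value theorem and (C5), the second derivative of the loss at $v$ is at least

$$
\lambda_{\min}(H)-O(\|v\|_1)\ge\|H^{-1}\|_\infty^{-1}-O(K^*r),
$$

which is bounded below by a positive constant.

Each $t_{kj}$ is convex and piecewise linear on the segment. Since $w_{kj}>0$, the slope of the penalty can only jump upward at the finitely many breakpoints. Between them, put $T_k=\sum_jt_{kj}^{1/2}$, summing over retained genes. Then $T_k''=-\frac14\sum_jt_{kj}^{-3/2}(t_{kj}')^2$, and the Cauchy–Schwarz inequality gives $(T_k')^2\le-T_kT_k''$. Hence

$$
(T_k^{1/3})''\ge\tfrac59T_k^{-2/3}T_k''\ge-\tfrac5{36}B^{-11/6}\sum_j(t_{kj}')^2 .
$$

As $\sum_{k,j}(t_{kj}')^2\le M$, the second derivative of the penalty is at least $-M\lambda_nB^{-11/6}$, which tends to zero by (A.1). Thus $F$ is strictly convex for large $n$. ∎

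**Proof of Proposition 2.** Write $Z=X_J=(z_1,\dots,z_K)$, so that $Z^\top Z=nI_K$ and $K^*=K$. Conditions (C2) and (C3) are immediate. Condition (C5) holds because $f'''$ and the entries of $X$ are bounded.

The entries of $X\beta^*$, and of $Z\delta$ for $\delta\in\mathcal N$, are $O(KB)$. Since $f''(t)=1/4+O(t^2)$, the corresponding matrices $n^{-1}Z^\top\Sigma Z$ differ from $I_K/4$ by $O(K^3B^2)=o(1)$ in $\|\cdot\|_\infty$. This gives (C4), (C4′) and $\tau_n\to1/4$. Finally, (2) holds because $B^{5/6}n^{-1/2}=n^{-13/24}$ and $\lambda_n\kappa_n\le\lambda_nB^{-11/6}\to0$. From now on we work on $E$, with $n$ large.

*Example 1.* Here $X\beta^*=0$. Let $\beta$ be a local minimizer, and put $\theta_k=\sum_j\beta_{kj1}$, $\eta=X\beta=Z\theta$ and $q=\|\theta\|_\infty$. The derivative of $t\mapsto Q(t\beta)$ vanishes at $t=1$. Since $\rho$ is homogeneous of degree $1/6$, this says

$$
\frac1n\sum_l\frac{\eta_l}2\tanh\frac{\eta_l}2+\frac{\lambda_n}6\rho(\beta)=\theta^\top\xi_J.\tag{A.4}
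$$

We have $\rho(\beta)\ge q^{1/6}$, and $n^{-1}\sum_l|\eta_l|\ge q$ because $\theta_k=z_k^\top\eta/n$. Also $t\tanh t\ge\log\cosh t$, and $\log\cosh$ is even and convex. Jensen's inequality and (A.4) give

$$
\log\cosh(q/2)+\lambda_nq^{1/6}/6\le K(n^{-1}\log n)^{1/2}q\le n^{-2/5}q.
$$

If $q\ge n^{-1/4}$, convexity shows that the first term on the left is at least $n^{-1/4}q/9$. If $0<q<n^{-1/4}$, the second term is at least $n^{-41/120}q/6$. Both cases are impossible for large $n$. Thus $q=0$, and (A.4) forces $\beta=0$, which violates (a) and (b).

*Example 2.* Suppose that $(\delta,t)$ is a local minimizer with $\|\delta-\beta_J^*\|_\infty\le cn^{-\gamma}$, where $t$ is the coefficient of $x$. Then $B\le\delta_1\le3B$. Stationarity in $\delta_1$ and (1) give

$$
|n^{-1}z_1^\top\{\mu(Z\delta+tx)-Y\}|\le\lambda_nB^{-5/6}=o(n^{-1/2}).
$$

Replacing $Y$ by its mean changes the left side by at most $(n^{-1}\log n)^{1/2}$. Replacing $\delta$ by $\beta_J^*$ changes it by at most $cKn^{-\gamma}$. Since $\gamma>17/40$, it follows that

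$$
\phi(t):=n^{-1}z_1^\top\{\mu(Z\beta_J^*+tx)-\mu(Z\beta_J^*+t^*x)\}=o(t^*).
$$

Half the entries of $z_1\circ x$ equal $\sqrt2$ and the others are zero. Hence $\phi$ is increasing on $\mathbb R$, with derivative bounded below by a positive constant on $[-1,1]$. As $\phi(t^*)=0$, we obtain $t=\{1+o(1)\}t^*$. Then $\delta_1^{1/2}+t^{1/2}\le1$, and

$$
\frac{\partial^2Q}{\partial t^2}\le\frac14-\frac{\lambda_n}{12}t^{-3/2}=\frac14-\frac{1+o(1)}{12}\,n^{1/20}<0.
$$

This contradicts local minimality. ∎

**Proof of Theorem 2.** Since $|I\cup II|\le Ms$, Hoeffding's inequality gives $\|\xi_{I\cup II}\|_\infty\le(n^{-1}\log n)^{1/2}$ with the stated probability. Work on this event, with $r=n^{-\gamma}$ and $H=n^{-1}X_I^\top\Sigma(X\beta^*)X_I$.

Let $\beta=(\beta_I^*+v,0)$ with $\|v\|_\infty\le r$. Because $r=o(b)$, we have $t_{kj}=\{1+o(1)\}\|\beta_{kj\cdot}^*\|_1$ uniformly over active genes. For these genes and large $n$, therefore,

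$$
\frac1{7u_n}\le w_{kj}(\beta)\le\frac1{5h_n}.\tag{A.5}
$$

Since $X\beta^*=X_I\beta_I^*$, the expansion (A.2), now under (C10), gives a constant $C$ such that, for all $i\in I\cup II$,

$$
|\partial_iL(\beta)-n^{-1}X_i^\top\Sigma(X\beta^*)X_Iv|\le e_n:=(n^{-1}\log n)^{1/2}+Csr^2=o(r).\tag{A.6}
$$

By (C8), Lemma 1 applies to $F(v)=Q(\beta_I^*+v,0)$ with $a=0$ and $\varepsilon=e_n+\lambda_n/(5h_n)=o(r)$. It yields an interior minimizer $\hat v$ with $\|H\hat v\|_\infty\le\varepsilon$. The vector $\hat\beta=(\beta_I^*+\hat v,0)$ satisfies (c) and (d), with $c=1$.

For $i=(k,j,m)\in II$, it follows from (A.6), (C9), (4) and (A.5) that

$$
|\partial_iL(\hat\beta)|\le e_n+\frac{h_n\varepsilon}{10u_n}\le2e_n+\frac{\lambda_n}{50u_n}<\frac{\lambda_n}{7u_n}\le\lambda_nw_{kj}(\hat\beta).
$$

By continuity, $|\partial_iL|<\lambda_nw_{kj}$ throughout a small cube around $\hat\beta$. In that cube, moving a coordinate in $II$ toward zero decreases $Q$. Thus $\hat\beta$ is a local minimizer among vectors that vanish on $III$. Step 2 of the proof of Theorem 1, with all active genes retained, removes this restriction. ∎

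**Proof of Proposition 3.** Let $i=(k,j,m)$, where $(k,j)$ is a fixed active gene and $m$ is the study with no effects. Suppose that a local minimizer $\hat\beta$ satisfies (c) and (d). Then (A.5) holds at $\hat\beta$, and minimality in coordinate $i$ requires

$$
|\partial_iL(\hat\beta)|\le\lambda_nw_{kj}(\hat\beta)\le\lambda_n/(5h_n)=o(n^{-1/2}).
$$

By (c), $\hat\beta$ vanishes in study $m$, so $\partial_iL(\hat\beta)=-\xi_i$. But $2n\xi_i$ is a sum of $n$ independent uniform signs. By the central limit theorem, the probability that $|\xi_i|\le\lambda_n/(5h_n)$ tends to zero. ∎
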